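# Instance-Optimal Decision Making with Costly Information in Finite Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who pays for contextual information must learn which sources to consult and how to act on their answers. Known explicit logarithmic regret bounds charge separately for every set of sources, although all the sets describe one distribution. We give an algorithm with regret at most $(1+\epsilon)\Lambda\log T$ plus an additive term, where $\Lambda$ is the smallest coefficient that a consistent algorithm can achieve on the instance. For binary rewards and bounded costs, and outside a degenerate case that we also cover, the additive term is $AS(\Lambda+1/\Delta)/\epsilon^2$ up to logarithmic factors. Here $A$ counts actions, $S$ counts partial states and $\Delta$ is the smallest gap. We prove a matching lower bound on this term for two actions and any fixed limit on the number of observations. We also show that $\Lambda$ can be exponentially smaller than the coefficient of every algorithm that is consistent on general tabular MDPs.

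## 1. Introduction

A contextual bandit algorithm normally sees its context for free. Atan and van der Schaar (2016) study the case in which each source of context has a price. The decision maker buys a set $O$ of sources, sees their state, and then acts. Their main theorem bounds the regret of their OPS algorithm by a constant times
$$\sum_O\frac{A\,|\mathcal S(O)|^2\log(SAT)}{\Delta(O)},$$
plus a term that grows with the reciprocal of the smallest state probability. Here $\mathcal S(O)$ is the state space of $O$ and $\Delta(O)$ is its gap.

We replace the coefficient of $\log T$ by the optimal one, $\Lambda$, and bound what it costs to learn how to attain it. Our first algorithm, Certified Policy Selection (CPS), has a finite-time guarantee whose additive term is nearly linear in the number of state-action pairs (Theorem 1). Our second, Anytime CPS (ACPS), attains $\Lambda$ in the limit for arbitrary rewards in $[0,1]$ (Theorem 2). The coefficient $\Lambda$ is at most $4A\sum_O1/\Delta(O)$ and can be exponentially smaller. Theorem 3 proves this separation and the lower bound on the additive term.

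A clinical example explains the two terms. Suppose that one treatment is standard, and that any of many cheap test panels might identify patients who should receive another. Suppose also that an expensive panel divides patients into those whom the standard treatment always cures and those whom the alternative never cures. This panel costs too much for routine use, but a short trial of it shows that no cheap panel is worth buying. The leading term is the cost of such a trial. The additive term is the cost of discovering which trial to run.

## 2. Related Work

The model is due to Atan and van der Schaar (2016). A later version of their paper proves $\sqrt T$ bounds, and Ghoorchian et al. (2023) allow non-stationarity. The problem is a two-stage MDP, so the analyses of Simchowitz and Jamieson (2019) and Dann et al. (2021) apply. The latter gives a leading coefficient of order at most $\sum_OA|\mathcal S(O)|/\Delta(O)$. Tirinzoni et al. (2021) give the instance-dependent lower bound for tabular MDPs. By Theorem 3, attaining even that bound can be exponentially suboptimal here.

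The program that defines $\Lambda$ goes back to Graves and Lai (1997). Under regularity conditions, its value is attained asymptotically in finite partial monitoring (Komiyama et al., 2015), in structured bandits (Combes et al., 2017), and in general decision problems (Dong & Ma, 2022). The algorithms of Komiyama et al. and of Dong and Ma sample every decision, and our problem has $\sum_OA^{|\mathcal S(O)|}$ decisions.

The closest work is Wagenmaker and Foster (2023). They identify the cost of learning a Graves–Lai allocation and bound it through their Allocation-Estimation Coefficient. Their regularity assumptions on likelihood ratios fail in our model, where probabilities may vanish. Our contribution is an explicit additive term without those assumptions, together with a matching lower bound. The lower bound adapts their idea of hiding an informative decision.

Several of our tools are borrowed. The order of estimating, testing and committing follows Karnin (2016), Lattimore and Szepesvári (2017), and Dong and Ma (2022). We use policy elimination (Dudík et al., 2011) and a gap-weighted Kiefer–Wolfowitz design, as in Foster et al. (2021). Our test is a clipped form of the split likelihood ratio test (Wasserman et al., 2020). Random rounding of rewards appears in Agrawal and Goyal (2012).

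## 3. Problem Formulation

There are $D$ sources and $A\ge2$ actions. Source $i$ has a finite state set $\mathcal S_i$ and a known cost $c_i\ge0$. Let $\mathcal O$ be the family of sets of at most $m$ sources, and put
$$\mathcal S(O)=\prod_{i\in O}\mathcal S_i,\quad S=\sum_{O\in\mathcal O}|\mathcal S(O)|,\quad c(O)=\sum_{i\in O}c_i,\quad R=1+\max_{O\in\mathcal O}c(O).$$
An *instance* $F$ is any distribution of a pair $(x,r)\in\prod_i\mathcal S_i\times[0,1]^A$. Each round proceeds as follows.

i. A hidden pair $(x,r)\sim F$ is drawn independently of the past.

ii. The decision maker chooses $O\in\mathcal O$, pays $c(O)$, and sees $x_O$.

iii. It chooses an action $a$ and receives $r(a)$.

A *policy* is a pair $\pi=(O,h)$, where $h$ maps $\mathcal S(O)$ to actions. Let $\Pi$ be the set of policies. Write $F^\pi$ for the law of the observation $(x_O,r(h(x_O)))$, and define
$$\rho_F(\pi)=\mathbb E_F\,r(h(x_O))-c(O),\qquad\rho^*=\max_\pi\rho_F(\pi),\qquad\Delta_\pi=\rho^*-\rho_F(\pi)\le R.$$
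Any algorithm can be viewed as drawing a policy $\pi_t$ before round $t$. Its regret is $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\Delta_{\pi_t}$. It is *consistent* if $\mathrm{Reg}_T=o(T^p)$ for every $p>0$ on every instance.

Let $\Delta(O)$ be the smallest positive gap of a policy that uses $O$, or $\infty$ if there is none. Let $\Delta=\min_O\Delta(O)$. The following assumption is also needed for the OPS bound to be finite.

**Assumption 1.** The optimal set $O^*$ is unique, and so is the best action in each state of $O^*$ that has positive probability.

Let $\Pi^*$ be the set of optimal policies, and fix $\pi^*=(O^*,h^*)\in\Pi^*$. Define
$$\mathrm{Alt}(F)=\{G:\ G^{\pi^*}=F^{\pi^*},\ \max_\pi\rho_G(\pi)>\rho^*\}.$$
Under Assumption 1, every such $G$ has $G^\pi=F^\pi$ for all $\pi\in\Pi^*$. An *allocation* is a vector $n\in[0,\infty)^\Pi$. With the convention $0\cdot\infty=0$, set
$$\Lambda(F)=\inf\Big\{\sum_\pi n_\pi\Delta_\pi:\ \sum_\pi n_\pi\mathrm{KL}(F^\pi\|G^\pi)\ge1\text{ for all }G\in\mathrm{Alt}(F)\Big\}.\tag{1}$$

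**Proposition 1.** Under Assumption 1, every consistent algorithm has $\liminf_T\mathrm{Reg}_T/\log T\ge\Lambda(F)$. Moreover,
$$\Lambda(F)\le4A\sum_{O\in\mathcal O}\frac1{\Delta(O)}.$$

The first assertion is the Graves–Lai bound for this model.

One more quantity will appear, but only inside a logarithm. Call $s\in\mathcal S(O^*)$ *open* for $\pi=(O,h)$ if some $x$ with $x_{O^*}=s$ has $h(x_O)\ne h^*(s)$. Put
$$\kappa_\pi=c(O^*)-c(O)+\mathbb E_F\big[(1-r(h^*(x_{O^*})))\mathbf 1\{x_{O^*}\text{ open}\}\big],\qquad\kappa=\min_{\pi\notin\Pi^*}|\kappa_\pi|\le1.$$
Lemma 3 shows that $\kappa_\pi$ is the largest advantage that $\pi$ could have over $\pi^*$, given $F^{\pi^*}$. The degenerate case is $\kappa=0$.

## 4. Certified Policy Selection (CPS) Algorithm

CPS rounds each reward at random to a neighboring point of the grid $\{0,1/K,\dots,1\}$, preserving its mean. Write $F_K$ for the rounded instance. It has the same gaps and the same $\kappa_\pi$ as $F$. If the rewards already lie on the grid, as binary rewards do for $K=1$, then $F_K=F$.

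A *cell* is a tuple $j=(O,s,a,v)$ with $s\in\mathcal S(O)$ and $v$ on the grid. For a grid instance $G$, let $G_j=\Pr_G(x_O=s,\,r(a)=v)$. Write $j\in\pi$ if $\pi=(O,h)$ and $h(s)=a$. Playing $\pi$ reveals exactly one such cell. Put
$$J_O=(K+1)A|\mathcal S(O)|,\qquad J=(K+1)AS,\qquad B=\sum_O\frac{J_O}{\Delta(O)}\le\frac J\Delta.$$
The *exposure* of cell $j$ under an allocation $n$ is $n(j)=\sum_{\pi\ni j}n_\pi$. Given prices $w_\pi>0$, the *price* of $n$ is $w(n)=\sum_\pi w_\pi n_\pi$.

To play $n$ as a *batch* is to play each $\pi$ exactly $N_\pi=\lceil n_\pi\rceil$ times. The batch estimate $\hat F_j$ is the number of occurrences of $j$ divided by $N(j)$, or zero if $N(j)=0$. Estimates never combine different batches.

**Proposition 2.** Let $\mathcal P\subseteq\Pi$ be nonempty, let its policies contain $J'$ cells in total, and let $b>0$. There is an allocation $n$ on $\mathcal P$ with at most $J'$ nonzero entries such that
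$$w(n)=bJ',\qquad\sum_{j\in\pi}\frac1{n(j)}\le\frac{w_\pi}b\quad\text{for all }\pi\in\mathcal P.$$

We call this allocation the $(\mathcal P,w,b)$-*design*.

**Subroutine ELIM$(\mathcal P,\lambda',\epsilon')$.** Initially every policy in $\mathcal P$ is active. For $\theta=R,R/2,R/4,\dots$, run the following phase.

1. For each $O$ with an active policy, form the design on its active policies, with unit prices and $b=36\lambda'/(\epsilon'\theta)^2$. Play these designs as one batch.
2. For each active $\pi=(O,h)$, set $\hat\rho(\pi)=\min\{1,\sum_{j\in\pi}v_j\hat F_j\}-c(O)$, where $v_j$ is the reward of cell $j$.
3. Set $\hat\Delta_\pi=\max_{\sigma\text{ active}}\hat\rho(\sigma)-\hat\rho(\pi)$. If $\hat\Delta_\pi>\theta$, remove $\pi$ and record the price $w_\pi=\hat\Delta_\pi$.

CPS takes a horizon $T\ge3$, an accuracy $\epsilon\in(0,1/20]$, and a parameter $\ell$ such that
$$\ell\ge\ell_0,\qquad e^\ell\ge JR\,\epsilon^{-1}\log T.\tag{2}$$
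Here $\ell_0\ge20$ is a sufficiently large absolute constant. Set
$$u=e^{-\ell},\qquad\zeta=u^{21},\qquad V=7\ell,\qquad\lambda=50\ell,\qquad\chi=\log T.$$
For $f,g\ge0$, define the clipped divergence
$$\psi_V(f,g)=\max_{|y|\le V}\{fy-g(e^y-1)\}\ge0,$$
and let $y(f,g)$ be a maximizer. For a nonnegative vector $f$ indexed by cells, put $I_n(f,G)=\sum_jn(j)\psi_V(f_j,G_j)$.

**Algorithm 1 (CPS).** If $\ell/\epsilon^2>\log T$, go directly to Step 4.

1. **Price.** Run ELIM$(\Pi,\lambda,\epsilon)$ through the first phase with $\theta\le\zeta/2$. Let $\hat\Pi$ be the set of survivors, and give each survivor the price $\zeta$. Let $\mathcal G$ be the set of grid instances in which no member of $\hat\Pi$ is optimal.
2. **Plan.** For $\mu=1,2,4,\dots$, play the $(\Pi,w,3V\lambda\mu/\epsilon^2)$-design and call its estimate $\tilde F$. Solve
$$\min\{w(n):\ I_n(\tilde F,G)\ge1\text{ for all }G\in\mathcal G\}.\tag{3}$$
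Stop when the value is at most $\mu$, and take a minimizer $n$ with at most $J$ nonzero entries.
3. **Certify.** Play $Ln$ as a batch $N$ with estimate $\hat F$, where
$$L=\frac{\chi+6V\lambda J/\epsilon+JR/\mu}{1-3\epsilon}.$$
Certify $\hat\Pi$ if every $G\in\mathcal G$ satisfies
$$Z(G):=\sum_jN(j)\big[\hat F_jy_j-G_j(e^{y_j}-1)\big]\ge\chi,\qquad\text{where }y_j=y(\tilde F_j,G_j).$$
4. **Exploit.** Run ELIM$(\mathcal P,3\log(JT),1)$ until time $T$. Use $\mathcal P=\hat\Pi$ if that set was certified, and $\mathcal P=\Pi$ otherwise.

**Safeguard.** Let $\hat\Delta(O)$ be the least price of a removed policy that uses $O$, or $\infty$ if there is none. Let $\hat B=\sum_OJ_O/\hat\Delta(O)$. If the next batch would raise the total price of Steps 2 and 3 above $8\hat B\log T$, go to Step 4 without certifying.

### 4.1. Regret Upper Bounds for CPS

Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

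**Theorem 1.**

(a) On every instance, CPS satisfies $\mathrm{Reg}_T\le C(B\log(JT)+JR)$.

(b) Suppose that Assumption 1 holds and $\ell\ge\log(J/\Delta)$. Write $\Lambda=\Lambda(F_K)$. If $\kappa\ge e^{-2\ell}$, then
$$\boxed{\ \mathrm{Reg}_T\le(1+C\epsilon)\,\Lambda\log T+\frac{CJ\ell^2}{\epsilon^2}\Big(\Lambda+\frac1\Delta+R\Big).\ }\tag{4}$$
If $\kappa<e^{-2\ell}$, including when $\kappa=0$, then (4) holds with $\Lambda$ replaced by $\Lambda+CA|\mathcal O|R/(\ell\Delta)$.

Part (b) is the main result. It needs no lower bound on state or reward probabilities. By (2), $\ell$ has to grow with the horizon only as $\log\log T$.

Part (a) protects against short horizons and a poor choice of $\ell$. For $K=1$ it has the order already known from MDP analyses, which is smaller than the OPS bound by a factor $|\mathcal S(O)|$ in each term.

The parameters can also be chosen with no knowledge of the instance.

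**Corollary 1.** Let $\ell=\max\{\ell_0,\,2\log(JR\log T),\,\log^{1/5}T\}$ and $\epsilon=1/\ell$. If Assumption 1 holds and $\kappa>0$, then for all $T\ge3$,
$$\mathrm{Reg}_T\le\Lambda\log T+CJ\Big(\Lambda+\frac1\Delta+R\Big)\Big(\log^{4/5}T+\log^5\frac{JR}{\Delta\kappa}\Big).$$

## 5. Anytime Certified Policy Selection (ACPS) Algorithm

CPS uses a known horizon and a fixed reward grid. ACPS removes both requirements by refining the grid and carrying evidence forward.

Epoch $i$ lasts $T_i=3^{i^3}$ rounds. It runs CPS afresh with horizon $T_i$ and
$$K_i=\lceil\log(i+1)\rceil,\qquad\ell_i=\ell_0+2\log\big((K_i+1)ASR\log T_i\big),\qquad\epsilon_i=1/\ell_i.$$
The only change is to the threshold. If Step 1 returns the set that the previous epoch certified, Step 3 uses $\chi=\log(T_i/T_{i-1})$. Otherwise it uses $\chi=\log T_i$.

**Theorem 2.** ACPS is consistent. On every instance satisfying Assumption 1, with arbitrary rewards in $[0,1]$,
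$$\lim_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}=\Lambda(F).$$

## 6. Illustrative Results

We now make the clinical example precise. Fix integers $m\ge1$ and $k\ge2$, a cost $\Gamma\ge1$, and $\Delta>0$ with $\xi:=m\Delta\le1/32$. There are two actions, and all states and rewards are binary.

The $D=2mk$ sources form $m$ cheap groups and $m$ expensive groups, each of size $k$. A cheap source costs $\Delta$ and an expensive source costs $\Gamma$. A *cheap panel* contains one source from each cheap group, and an *expensive panel* is defined likewise. There are $M=k^m$ panels of each kind, and $S\le(5m)^mM$. Write $\mathrm{par}(x_O)$ for the parity of $x_O$.

**The base instance $H$.** The cheap sources and $r(1)$ are independent fair bits. We set $r(2)=\omega\,r(1)$, where $\omega$ is an independent Bernoulli$(1-2\xi)$ variable. Independently, each round is *exceptional* with probability $8\xi$. In an ordinary round, the sources of the first expensive group equal $r(1)$ and the other expensive sources equal zero. In an exceptional round, all expensive sources are fresh fair bits.

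**Two modifications.** These change only the exceptional rounds.

- For an expensive panel $U$, instance $F_U$ sets $r(1)=\mathrm{par}(x_U)$ and $r(2)=\omega\,r(1)$.
- For a cheap panel $O$, instance $G_O$ sets $r(1)=\mathrm{par}(x_O)$ and $r(2)=\omega(1-r(1))$.

**Theorem 3.**

(a) Each $F_U$ satisfies Assumption 1, has smallest gap $\Delta$, and has $\kappa\ge\Delta$ and $\Lambda(F_U)\le2m\Gamma/\Delta$.

(b) Suppose an algorithm is consistent on all two-stage MDPs, in which the state and reward laws may be specified separately for each $O$. Then on each $F_U$,
$$\liminf_T\frac{\mathrm{Reg}_T}{\log T}\ge\frac M{9m\Delta}.$$

(c) Let $T\ge(M/\xi)^8$. Any algorithm with regret at most $T^{3/4}$ on every $G_O$ has, on some $F_U$,
$$\mathrm{Reg}_T\ge\frac{M\min\{m\Gamma,\log T\}}{12800\,m\Delta}.$$

**The leading term.** Take $k=2$ and $\Gamma=1$. The coefficient in (b) exceeds $\Lambda(F_U)$ by a factor of at least $2^{D/4}/(18m^2)$, where $m=D/4$.

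**The additive term.** Fix $m$, and let $\log T$ be at least $\max\{m\Gamma,8\log(M/\xi)\}$ but much smaller than $M$. The bound in (c) is then at least a constant times $J(\Lambda+1/\Delta+R)$, and $\Lambda\log T$ is negligible beside it. For constant $\epsilon$, the additive term in (4) is therefore optimal up to its factor $\ell^2$, where $\ell$ can be of order $\log(M/\Delta)$. In particular, the product $S\Lambda$ cannot be removed.

## 7. Conclusion and Future Work

We attained the optimal logarithmic coefficient for costly information acquisition, with an additive cost nearly linear in the number of state-action pairs.

The guarantees are statistical, and we do not claim that (3) can be solved in polynomial time. Our lower bound uses two actions and fixed $m$, so it does not settle the dependence of the additive term on $A$ or $\epsilon$. Beyond Theorem 1(a), we have not treated ties that violate Assumption 1. We also leave free initial contexts for future work.

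## 8. Proofs

Write $\psi(f,g)=f\log(f/g)-f+g=\sup_{y\in\mathbb R}\{fy-g(e^y-1)\}$. For grid instances, $\mathrm{KL}(F^\pi\|G^\pi)=\sum_{j\in\pi}\psi(F_j,G_j)$.

We use the standard change-of-measure inequality, which follows from the chain rule and data processing. If $N_\pi$ counts the plays of $\pi$ and $E$ is an event of the run, then
$$\sum_\pi\mathbb E_F[N_\pi]\,\mathrm{KL}(F^\pi\|G^\pi)\ge\Pr\nolimits_F(E)\log\frac1{\Pr_G(E)}-\log2.\tag{5}$$

### Proof of Proposition 1

Fix $G\in\mathrm{Alt}(F)$, and let $E$ be the event that at least half of the rounds use $\Pi^*$. Consistency gives $\Pr_F(E)\to1$ and $\Pr_G(E)\le T^{-1+o(1)}$. The right side of (5) is thus at least $(1-o(1))\log T$.

Suppose the lower limit is finite. Take a subsequence attaining it on which $\mathbb E_F[N_\pi]/\log T\to n_\pi$ for every suboptimal $\pi$. Then $n$ meets each constraint of (1) whose divergences are all finite. Adding an arbitrarily small amount to each entry meets the remaining constraints. This proves the first assertion.

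For the second, round both $F$ and the alternative $G$ to binary rewards. This preserves values and cannot increase divergences. For a set $O$, let $p(s)$ be the probability of state $s$. Let $\gamma(s,a)$ be the conditional gap of action $a$ in that state, or zero if $p(s)=0$. Put $\alpha=4$ if $O=O^*$, and $\alpha=2$ otherwise.

Give total weight $\alpha A/\Delta(O)^2$ to a mixture of policies using $O$. In state $s$ the mixture assigns probability
$$\frac{\Delta(O)}{A(\Delta(O)+\gamma(s,a))}$$
to each action $a$, and the remaining probability to a best action. Its mean gap is at most $\Delta(O)$ if $O=O^*$, and at most $2\Delta(O)$ otherwise. So it contributes at most $4A/\Delta(O)$ to the objective.

Suppose that $\pi=(O,h)$ has $\rho_G(\pi)>\rho^*$. Then $\pi\notin\Pi^*$, and for both values of $\alpha$,
$$\sum_{j\in\pi}\frac{F_j}{n(j)}\le\frac{\Delta(O)}\alpha\Big(\Delta(O)+\sum_sp(s)\gamma(s,h(s))\Big)\le\frac{\Delta_\pi^2}2.$$
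For $g<f$ we have $\psi(f,g)\ge(f-g)^2/(2f)$. By Cauchy–Schwarz,
$$\Delta_\pi^2\le\Big(\sum_{j\in\pi}(F_j-G_j)_+\Big)^2\le\Delta_\pi^2\sum_{j\in\pi}n(j)\psi(F_j,G_j).$$
Hence $n$ is feasible in (1). ∎

In particular, $\Lambda(F_K)\le2B\le2J/\Delta$.

### Proof of Proposition 2

Minimize $w(n)-b\sum_j\log n(j)$ over allocations on $\mathcal P$, where the sum runs over its $J'$ cells. The function is lower semicontinuous and coercive, so a minimizer exists. Optimality gives $w_\pi\ge b\sum_{j\in\pi}1/n(j)$, with equality when $n_\pi>0$. Multiplying by $n_\pi$ and summing gives $w(n)=bJ'$.

Minimizing the price with the exposures held fixed is a linear program with $J'$ equality constraints. It has an optimal solution with at most $J'$ nonzero entries. The same argument supplies the sparse minimizer in (3). ∎

### Lemmas

In Lemmas 1, 2 and 4, and in the proof of Theorem 1, we write $F$ for the grid instance $F_K$. A batch is *$\lambda$-accurate* if
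$$N(j)\Big(\sqrt{\hat F_j}-\sqrt{F_j}\Big)^2\le\lambda\quad\text{for all }j.$$
Given the past, $N(j)\hat F_j$ is binomial. The Bernoulli divergence satisfies $\mathrm{kl}(f,g)\ge\psi(f,g)\ge(\sqrt f-\sqrt g)^2$. By Chernoff's bound, a batch is therefore inaccurate with conditional probability at most $2Je^{-\lambda}$. An accurate $(\mathcal P,w,b)$-design satisfies
$$\sum_{j\in\pi}\Big(\sqrt{\hat F_j}-\sqrt{F_j}\Big)^2\le\frac{\lambda w_\pi}b\quad\text{for all }\pi\in\mathcal P.\tag{6}$$

**Lemma 1.** Suppose that $\mathcal P$ contains an optimal policy, $\epsilon'\le1$, and the batches of ELIM are $\lambda'$-accurate. Then:

- no optimal policy is removed;
- each removed policy has $|w_\pi-\Delta_\pi|\le\epsilon'w_\pi$;
- each survivor of phase $\theta$ has $\Delta_\pi\le2\theta$;
- the sum of the gaps played is at most $C(B\lambda'/\epsilon'^2+JR)$.

*Proof.* Put $\nu=\epsilon'\theta/6$. By (6) and Cauchy–Schwarz, $\sum_{j\in\pi}|\hat F_j-F_j|\le2\nu+\nu^2$. Thus
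$$|\hat\rho(\pi)-\rho_F(\pi)|\le\min\{1,2\nu+\nu^2\}\le3\nu.$$
While an optimal policy is active, this gives $|\hat\Delta_\pi-\Delta_\pi|\le\epsilon'\theta$. The first three claims follow by induction over phases.

Every policy played in phase $\theta$ has gap at most $4\theta$. The set $O$ therefore contributes nothing when $4\theta<\Delta(O)$. Otherwise it contributes at most $4\theta J_O\big(36\lambda'/(\epsilon'\theta)^2+1\big)$. Summing over $\theta$ and $O$ proves the last claim. ∎

**Lemma 2.** For $f,f',g\ge0$ and $y=y(f,g)$,
$$\psi_V(f',g)\ \ge\ f'y-g(e^y-1)\ \ge\ (1-\epsilon)\psi_V(f,g)-\frac{3V}\epsilon\big(\sqrt{f'}-\sqrt f\big)^2.$$

*Proof.* The first inequality holds by definition. Optimality of $y$ gives $y(f-ge^y)\ge0$, and hence $g(e^y-1)\le f(1-e^{-y})$. Consequently
$$\psi_V(f,g)\ge f(y-1+e^{-y})\ge\frac{fy^2}{2+V}.$$
The last step uses Taylor's formula for $y\le0$, and $e^{-y}\ge(2-y)/(2+y)$ for $y\ge0$. With $d=\sqrt{f'}-\sqrt f$,
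$$|(f'-f)y|\le2|d|\sqrt{fy^2}+Vd^2\le\epsilon\psi_V(f,g)+\Big(\frac{2+V}\epsilon+V\Big)d^2.$$
The coefficient of $d^2$ is at most $3V/\epsilon$. ∎

The next lemma holds for arbitrary rewards. Its last part is the feature of this model that replaces a regularity assumption.

**Lemma 3.** For $\pi=(O,h)$, let $\phi=(1-r(h(x_O)))\mathbf 1\{x_{O^*}\text{ open}\}$.

(a) Every instance $Q$ with $Q^{\pi^*}=F^{\pi^*}$ satisfies $\rho_Q(\pi)-\rho^*=\kappa_\pi-\mathbb E_Q\phi$.

(b) Some such $Q$ has $\mathbb E_Q\phi=0$. It is a grid instance if $F$ is.

(c) We can write $\phi=\phi_1+\phi_2$, where each $\phi_i$ takes values in $[0,1]$ and is a function of the observation of a single policy.

*Proof.* At states that are not open, $\pi$ and $\pi^*$ take the same action. Their rewards thus differ by $(1-r(h^*(x_{O^*})))\mathbf 1\{x_{O^*}\text{ open}\}-\phi$, which proves (a).

For (b), draw the state $s$ and the reward of $h^*(s)$ from $F^{\pi^*}$. Set all other rewards to one. Extend $s$ to a full context $x$, choosing $h(x_O)\ne h^*(s)$ whenever $s$ is open.

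For (c), let $z=x_{O\cap O^*}$. Call $z$ *rigid* if $h$ takes a single value $a_z$ on the states of $O$ that extend $z$. The state $x_{O^*}$ is open exactly when $z$ is not rigid, or $z$ is rigid and $a_z\ne h^*(x_{O^*})$. Take
$$\phi_1=(1-r(h(x_O)))\mathbf 1\{z\text{ not rigid}\},\qquad\phi_2=(1-r(a_z))\mathbf 1\{z\text{ rigid},\ a_z\ne h^*(x_{O^*})\}.$$
The policy $\pi$ observes $\phi_1$. A policy that buys $O^*$ and plays $a_z$ whenever $z$ is rigid observes $\phi_2$. ∎

Program (1) treats $F^{\pi^*}$ as exactly known and allows unbounded likelihood ratios. We now show that giving up both costs little. Put $\delta=0$ if $\kappa\ge u^2$, and $\delta=8A|\mathcal O|R/(\ell\Delta)$ otherwise.

**Lemma 4.** Suppose that Assumption 1 holds and $e^\ell\ge J/\Delta$. There is an allocation $n^*$ with
$$\sum_\pi n^*_\pi\max\{\Delta_\pi,\zeta\}\le\frac{\Lambda+\delta+5u}{1-\epsilon},$$
such that $I_{n^*}(F,G)\ge1$ for every grid instance $G$ in which no member of $\Pi^*$ is optimal.

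*Proof.* Choose $n^0$ feasible in (1), supported on suboptimal policies, with objective at most $\Lambda+u$. Then $\|n^0\|_1\le3J/\Delta^2\le u^{-2}$. Let $n^*$ be the sum of:

- the allocation $n^0/(1-4u)$;
- weight $4u^{-20}$ on $\pi^*$;
- if $\kappa<u^2$, weight $8/(\ell\Delta)$ on each of the $A|\mathcal O|$ policies with constant $h$.

Since $4u\le\epsilon$, the cost bound holds.

Fix $G$, and let $\eta$ be the total variation distance between $F^{\pi^*}$ and $G^{\pi^*}$. In the definition of $\psi_V$, take $y=\eta/2$ on the cells of $\pi^*$ with $F_j>G_j$, and $y=0$ on the others. As $e^y-1\le y+y^2$ for these values,
$$\sum_{j\in\pi^*}\psi_V(F_j,G_j)\ge\eta^2/4.$$
This settles the case $\eta\ge u^{10}$, so assume that $\eta<u^{10}$.

The cells of $\pi^*$ partition the set of pairs $(x,r)$ with grid rewards. Scale $G$ down on each cell with $G_j>F_j$, and add the missing mass at any point of each other cell. This gives a grid instance $G'$ with $G'^{\pi^*}=F^{\pi^*}$, within total variation distance $\eta$ of $G$.

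Let $\pi$ be optimal for $G$. Then $\pi\notin\Pi^*$ and $\rho_{G'}(\pi)\ge\rho^*-2\eta$. Lemma 3(a) gives $\kappa_\pi\ge-2\eta$.

*Case 1: $\kappa_\pi\ge u^2$.* Take $Q$ from Lemma 3(b), and put
$$W=G'+u^3Q+u^7F,\qquad G''=\frac W{1+u^3+u^7}.$$
Then $G''^{\pi^*}=F^{\pi^*}$. Since $\Delta_\pi\le R\le1/u$,
$$(1+u^3+u^7)(\rho_{G''}(\pi)-\rho^*)\ge-2u^{10}+u^5-u^6>0.$$
Thus $G''\in\mathrm{Alt}(F)$.

We use three direct consequences of the variational definitions:

- If $f\le e^Vg$, then $\psi(f,g)\le\psi_V(f,g)+e^{-V}g$.
- Increasing $g$ by $t\ge0$ increases $\psi_V(f,g)$ by at most $t$.
- The function $\psi_V(f,\cdot)$ is $e^V$-Lipschitz.

Since $F_j\le e^VW_j$ and $e^V=u^{-7}$, every policy $\sigma$ satisfies
$$\begin{aligned}\mathrm{KL}(F^\sigma\|G''^\sigma)&\le\sum_{j\in\sigma}\psi(F_j,W_j)\\&\le\sum_{j\in\sigma}\psi_V(F_j,G_j)+2u^7+(u^3+u^7)+2\eta u^{-7}\\&\le\sum_{j\in\sigma}\psi_V(F_j,G_j)+4u^3.\end{aligned}$$
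Multiply by $n^0_\sigma$ and sum. Feasibility of $n^0$ gives $I_{n^0}(F,G)\ge1-4u$, so $I_{n^*}(F,G)\ge1$.

*Case 2: $\kappa_\pi<u^2$.* Now $|\kappa_\pi|<u^2$, so every cell has exposure at least $8/(\ell\Delta)$. Lemma 3(a), applied to $F$ and to $G'$, gives
$$\mathbb E_F\phi=\kappa_\pi+\Delta_\pi\ge\Delta/2,\qquad\mathbb E_G\phi\le u^2+3\eta\le2u^2.$$
Choose $i$ with $\mathbb E_F\phi_i\ge\Delta/4$, and let $\sigma$ be a policy that observes $\phi_i$. Take $y=\ell\phi_i$ on the cells of $\sigma$. Since $e^{\ell\phi_i}-1\le e^\ell\phi_i$,
$$\sum_{j\in\sigma}\psi_V(F_j,G_j)\ge\frac{\ell\Delta}4-2u\ge\frac{\ell\Delta}8.$$
Again $I_{n^*}(F,G)\ge1$. ∎

### Proof of Theorem 1

Gaps are nonnegative, so we may analyze Steps 1–3 as if they ran to completion. For later use, we allow any threshold $0\le\chi\le\log T$. Let $\mathcal E$ be the event that all batches of Steps 1–3 are $\lambda$-accurate.

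**Regret due to false certification.** Suppose that $\hat\Pi$ contains no optimal policy. Then $F\in\mathcal G$, so certification requires $Z(F)\ge\chi$. Condition on the history before Step 3, which fixes the batch and the numbers $y_j=y(\tilde F_j,F_j)$.

If round $t$ of the batch reveals cell $j_t$, then
$$Z(F)=\sum_t(y_{j_t}+1-q_t),\qquad q_t=\sum_{j\in\pi_t}F_je^{y_j}.$$
By independence, $\mathbb Ee^{Z(F)}=\prod_tq_te^{1-q_t}\le1$. False certification thus has conditional probability at most $e^{-\chi}$. For $\chi=\log T$, it contributes at most $R$ to the regret.

Without false certification, Step 4 starts from a set that contains an optimal policy. It begins at most $T$ batches, and with probability at least $1-1/T$ they are all $3\log(JT)$-accurate. By Lemma 1, its conditional expected regret is at most
$$C(B\log(JT)+JR).\tag{7}$$

**Regret due to inaccurate batches.** On every run, all prices lie in $[\zeta/4,R]$, so $\hat B\le4J/\zeta$. Step 1 uses at most $CJ\lambda/(\epsilon\zeta)^2$ rounds. By the safeguard, Steps 2 and 3 use at most $128J\zeta^{-2}\log T$ rounds. By (2), the total is at most $e^{45\ell}$.

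The batch for the guess $\mu$ has price at least $\mu$, so Steps 1–3 contain at most $C\ell$ batches. Hence $\Pr(\mathcal E^c)\le CJ\ell e^{-50\ell}\le e^{-48\ell}$. With (7), this shows that $\mathcal E^c$ contributes at most $C(B+1)$, apart from false certification.

**Proof of (a).** If Steps 1–3 are skipped, use (7). Otherwise $\ell/\epsilon^2\le\log T$. On $\mathcal E$, Lemma 1 bounds the regret of Step 1 by
$$C(B\ell/\epsilon^2+JR).\tag{8}$$
It also gives $\Delta_\pi\le(1+\epsilon)w_\pi$ for all $\pi$, and $\hat B\le(1+\epsilon)B$. The safeguard then limits the regret of Steps 2 and 3 to $9B\log T$. Adding the contributions proves (a).

**Regret due to planning.** Assume now the hypotheses of (b), and work on $\mathcal E$. Since $\Delta>\zeta$, Lemma 1 gives
$$\hat\Pi=\Pi^*,\qquad w_\pi\le\frac{\max\{\Delta_\pi,\zeta\}}{1-\epsilon},\qquad\hat B\ge(1-\epsilon)B.$$
By (6), the estimate $\tilde F$ for the guess $\mu$ satisfies, for every allocation $n'$,
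$$\frac{3V}\epsilon\sum_jn'(j)\Big(\sqrt{\tilde F_j}-\sqrt{F_j}\Big)^2\le\frac{\epsilon\,w(n')}\mu.\tag{9}$$
Take $n'=n^*/(1-2\epsilon)$. By Lemma 4, its price is at most $\mu^*:=(\Lambda+\delta+5u)/(1-4\epsilon)$. If $\mu\ge\mu^*$, then Lemma 2 and (9) give
$$I_{n'}(\tilde F,G)\ge\frac{1-\epsilon}{1-2\epsilon}-\epsilon\ge1\quad\text{for all }G\in\mathcal G.$$
Unless the safeguard intervenes, Step 2 therefore stops with
$$\mu\le\max\{1,2\mu^*\},\qquad w(n)\le\min\{\mu,\mu^*\}.$$
Rounding up adds at most $JR$ to the price of a batch, and there are at most $C\ell$ guesses. The total price of Step 2 is thus at most $CJ\ell^2\epsilon^{-2}(\mu^*+R)$.

**Regret due to certification.** The batch $N$ of Step 3 has $w(N)\le Lw(n)+JR\le L\mu+JR$. Apply Lemma 2 with $f=\tilde F_j$ and $f'=\hat F_j$, and use
$$\Big(\sqrt{\hat F_j}-\sqrt{\tilde F_j}\Big)^2\le2\Big(\sqrt{\hat F_j}-\sqrt{F_j}\Big)^2+2\Big(\sqrt{\tilde F_j}-\sqrt{F_j}\Big)^2.$$
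Accuracy controls the first term and (9) controls the second. For every $G\in\mathcal G$,
$$Z(G)\ge(1-\epsilon)L-\frac{6V\lambda J}\epsilon-2\epsilon\Big(L+\frac{JR}\mu\Big)\ge\chi.$$
So $\Pi^*$ is certified, and Step 4 has no regret.

Since $u\chi\le1$, the batches played or proposed in Steps 2 and 3 have total price at most
$$P:=\frac{(\Lambda+\delta)\chi}{1-7\epsilon}+\frac{CJ\ell^2}{\epsilon^2}(\Lambda+\delta+R).\tag{10}$$

**Proof of (b).** If $\ell/\epsilon^2>\log T$, then (a) implies (b), because $B\le J/\Delta$ and $\log J\le\ell$.

Next suppose that $P>7B\log T$. Since $\Lambda\le2B$, we have $\Lambda\chi/(1-7\epsilon)\le4B\log T$. The other terms of (10) then exceed $3B\log T$, and again (a) implies (b).

In the remaining case, $P\le7B\log T\le8\hat B\log T$ on $\mathcal E$, so the safeguard does not intervene. The regret on $\mathcal E$ is at most (8) plus $(1+\epsilon)P$. The failure events add at most $R+C(B+1)$. This proves both forms of (4). ∎

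**Proof of Corollary 1.** The stated parameters satisfy (2), because $\log\ell\le\ell/2$. If $\ell\ge\log(J/(\Delta\kappa))$, apply (4) with $\epsilon\log T\le\log^{4/5}T$ and $\ell^4\le C(\log^{4/5}T+\log^4(JR))$. Otherwise $\log T\le\log^5(J/(\Delta\kappa))$, and Theorem 1(a) suffices. ∎

### Proof of Theorem 2

We first show that $\limsup_K\Lambda(F_K)\le\Lambda(F)$. Let $n$ be feasible for $F$, and let $\beta>0$. Suppose that $(1+\beta)n$ is infeasible for infinitely many $F_K$, and choose a violating alternative for each.

The outcome space is compact. Along a subsequence, these alternatives converge weakly to some $G$, and one policy $\pi$ has value above $\rho^*$ in all of them. Since $F_K\to F$ weakly and KL is jointly weakly lower semicontinuous,
$$G^{\pi^*}=F^{\pi^*},\qquad\rho_G(\pi)\ge\rho^*,\qquad\sum_\sigma n_\sigma\mathrm{KL}(F^\sigma\|G^\sigma)\le\frac1{1+\beta}.$$
Lemma 3(a), applied to $F_K$, gives $\kappa_\pi>0$. Take $Q$ from Lemma 3(b) for $F$. Then $(1-t)G+tQ\in\mathrm{Alt}(F)$ for $0<t<1$. Mixing raises each divergence by at most $-\log(1-t)$, which contradicts the feasibility of $n$ for small $t$.

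Now let $p_i$ be the probability of false certification in epoch $i$. The conditional bound $e^{-\chi}$ gives $p_1\le1/T_1$ and
$$p_i\le p_{i-1}\frac{T_{i-1}}{T_i}+\frac1{T_i}.$$
Hence $p_i\le i/T_i$, and false certification costs at most $Ri$ in epoch $i$. Given the past, the rest of that epoch's expected regret obeys the bound of Theorem 1(a), which grows more slowly than $i^4$. Summing over epochs proves consistency.

Suppose that Assumption 1 holds. For large $i$, the hypotheses of Lemma 4 hold, and Steps 1–3 are not skipped and fit within the epoch. Also $\delta\to0$, and both (8) and the last term of (10) are polylogarithmic in $i$. Thus $P\le7B\log T_i$, and the epoch certifies $\Pi^*$ on its accuracy event $\mathcal E_i$.

On $\mathcal E_{i-1}\cap\mathcal E_i$, the threshold is $\chi=\log(T_i/T_{i-1})$, which has order $i^2$. The complementary event has probability at most $2e^{-48\ell_{i-1}}$. Together with false certification, it contributes $o(i^2)$. By (8) and (10), the expected regret of epoch $i$ is therefore at most
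$$(\Lambda(F)+o(1))\log(T_i/T_{i-1}).$$
Sum over epochs and use $\log T_i/\log T_{i-1}\to1$. Proposition 1 gives the matching lower limit. ∎

### Proof of Theorem 3

**(a)** In $F_U$ we have $r(2)\le r(1)$, so a policy that uses $O$ has gap at least $c(O)$. The unique optimum observes nothing and plays action 1, with value $1/2$. Observing nothing and playing action 2 has gap $\xi$. Buying one cheap source and playing action 1 has the smallest gap, $\Delta$.

We have $\kappa_\pi=-c(O)$ if $h\equiv1$, and $\kappa_\pi=1/2-c(O)$ otherwise. Each $c(O)$ is at most $1/32$ or at least $1$, so $\kappa\ge\Delta$.

Let $\sigma$ buy $U$, play action 1 if $\mathrm{par}(x_U)=1$, and play action 2 otherwise. Under $F_U$, its reward always equals the parity, and its gap is $m\Gamma$.

Fix $G\in\mathrm{Alt}(F_U)$. Let $q$ be the probability under $G$ that the reward of $\sigma$ differs from the parity. When the two agree, $r(1)=1$ or $r(2)=0$. Hence $\mathbb E_G\max\{r(1),r(2)\}\le1/2+q$.

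If a policy that buys a source has value above $1/2$ under $G$, then $q>\Delta$. In that case $\mathrm{KL}(F_U^\sigma\|G^\sigma)\ge-\log(1-q)\ge\Delta$. The only other competitor observes nothing and plays action 2. If its value exceeds $1/2$, its divergence is at least $2\xi^2$ by Pinsker's inequality.

Weight $1/\Delta$ on $\sigma$ and weight $1/(2\xi^2)$ on this competitor are therefore feasible in (1). Their cost is $m\Gamma/\Delta+1/(2\xi)\le2m\Gamma/\Delta$.

**(b)** Fix a cheap panel $O$. Change the MDP so that action 1 has mean $1/2+2\xi$ in every state of $O$, and change nothing else. The set $O$ becomes uniquely optimal.

Each use of $O$ has divergence at most $-\frac12\log(1-16\xi^2)\le9\xi^2$, and all other rounds have none. By (5) and consistency, the expected number of uses of $O$ under $F_U$ is at least $(1-o(1))\log T/(9\xi^2)$. Each use has gap at least $\xi$. Sum over the $M$ cheap panels.

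**(c)** The parity of independent fair bits is independent of any proper subset of them. Hence $F_U$ and $H$ give the same observation law to every policy that does not use exactly $U$. For policies that use $U$, the two laws are within total variation distance $8\xi$.

Likewise, $G_O$ and $H$ differ only on policies that use exactly $O$. For those policies, the state is uniform under both instances. The conditional reward means lie in $[1/4,3/4]$ and differ by at most $4\xi$, so the divergence is at most $100\xi^2$.

Under $G_O$, consider buying $O$ and playing action 1 exactly when the parity is one. This has value at least $1/2+2\xi$. Every policy with another observation set has value at most $1/2$.

Define the budget
$$b=\frac{M\min\{m\Gamma,\log T\}}{3200\,\xi}.$$
Halt the algorithm just before its total observation cost would exceed $b$. Let $E$ be the event that it completes $T$ rounds without halting. The halted run uses cheap panels at most $b/\xi$ times, and expensive panels at most $b/(m\Gamma)$ times.

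Suppose that $\Pr_H(E)>1/2$. Some cheap panel $O$ has at most $\log T/(3200\xi^2)$ expected uses under $H$. Applying (5) to the halted run gives $\Pr_{G_O}(E)\ge T^{-1/16}/4$. On $E$, the panel $O$ is used at most $b/\xi\le T/2$ times. Since $\xi\ge T^{-1/8}$ and $T\ge2^{48}$, the regret on $G_O$ is at least
$$\tfrac14\,\xi\,T^{15/16}\ge\tfrac14\,T^{13/16}>T^{3/4}.$$
This contradicts the hypothesis, so $\Pr_H(E^c)\ge1/2$.

Some expensive panel $U$ has at most $1/(3200\xi)$ expected uses under $H$. Couple the halted runs on $H$ and $F_U$ round by round. They separate with probability at most $8\xi/(3200\xi)<1/4$, so $\Pr_{F_U}(E^c)\ge1/4$. Under $F_U$, regret is at least the expected observation cost, and hence at least $b/4$. ∎
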